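# Limits of Robust Learning-Augmented Dictionaries for Select Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The skip list RobustSL of Zeynali, Kamali and Hajiesmaili (ICML 2024) uses predicted frequencies to speed up search, predecessor, successor, rank and range queries, but it leaves `select` at $O(\log n)$. We show how far this bound can be improved. We are given a fixed predicted distribution on *ranks*, with entropy $H$, and the dictionary holds at most $n$ keys under oblivious insertions and deletions.

For skip lists searched top-down, the bound cannot be improved in general. With $O(\log n)$ robustness and polylogarithmically many height changes per update, `select` costs $\Omega(\log n)$ even on a correct prediction with $H=O(\log\log n)$.

For general structures with two pointers per node, the threshold is $2H$. We give a binary search tree with expected cost $(2+\varepsilon)H+O(1)$, robustness $(1+\varepsilon)\log n+O(1)$, and $O(\log n)$ expected amortized update time. Conversely, cost $cH+O(1)$ for a constant $1\le c<2$ requires $n^{(2-c)/3-o(1)}$ writes per update.

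## 1 Introduction

A learning-augmented dictionary receives a prediction of how often each query will be asked. It is *consistent* if its cost is proportional to the entropy when the prediction is right. It is *robust* if every query stays cheap when the prediction is wrong.

Zeynali, Kamali and Hajiesmaili [1] obtain both properties with a single skip list, RobustSL. Ordered queries are their reason for preferring a skip list to a hash table, and they extend consistency to predecessor, successor, rank and range queries [1, §3.3]. The one exception is `select(t)`, which returns the $t$-th smallest key. For it they give only $O(\log n)$.

Select is the only one of these queries whose argument is not a key. An application that monitors percentiles, or pages through a sorted table, knows which *ranks* are popular. Without updates this makes no difference, and a static tree has cost $H+O(1)$ [11]. But one insertion or deletion can change the key at every popular rank. We ask how much of the prediction's value survives.

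**Contributions.** All costs are expected costs against an oblivious update sequence, with a prediction fixed in advance.

- In §3.1 we show that the gap in [1] is inherent to top-down skip lists, even with the extra pointers of [1]. Suppose such a list has robustness $O(\log n)$ and makes $U$ height changes per update, where $\log n\le U\le n^{1/3}$. Then the best possible consistency for select is $\Theta(\log n/\log U)$.

- In §3.2 we prove a lower bound for every linked structure with two pointers per node, with no restriction on its shape or space. For $U\le k\le(n/2)^{1/3}$, there are $k$ equally likely ranks on which $U$ writes per update force cost
$$2\log k-\log U-O(\log\log n).$$
Hence consistency below 2 needs polynomial update time.

- In §4 we give a binary search tree that matches this trade-off up to a factor $1+\varepsilon$ and an additive $O(\log\log n)$. With logarithmic update time it has consistency $2+\varepsilon$ and robustness $(1+\varepsilon)\log n+O(1)$.

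## 2 Preliminaries

Logarithms are binary unless a base is shown, $[n]=\{1,\dots,n\}$, and $n$ is sufficiently large.

### 2.1 Dictionaries and Optimality

The dictionary starts empty and never holds more than $n$ keys. It is given $n$ and a distribution $\hat g$ on $[n]$, where $\hat g_t$ is the predicted frequency of `select(t)`. We write $H(\hat g)=\sum_t\hat g_t\log(1/\hat g_t)$.

The structure may be randomized. Updates arrive online and do not depend on its random choices. Queries do not modify it. Let $\mathrm{Select}(t)$ be the number of pointers followed by `select(t)`. The *predicted cost* at a given time is $\sum_t\hat g_t\,\mathbb E[\mathrm{Select}(t)]$, summed over the ranks that currently exist.

**Definition 2.1.**

- A structure is *$c$-consistent* if, for every $\hat g$, its predicted cost is always at most $cH(\hat g)+O(1)$.
- It is *$R$-robust* if $\mathbb E[\mathrm{Select}(t)]\le R$ always holds for every existing rank $t$.
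- It has *update cost* $U\ge1$ if, for every $T\ge n$, preprocessing and the first $T$ updates make at most $UT$ writes in expectation.

### 2.2 Linked Structures and Skip Lists

A *linked structure of degree $b$* is a directed graph with a fixed entry node. Each node holds at most one key, at most $b$ pointers, and any amount of other data. A query follows pointers from the entry to a node holding its answer. A *write* creates a node, or changes the key or pointers of one node. Everything else is free. Our lower bounds apply to $\mathrm{dist}(x)$, the length of a shortest path from the entry to a node holding $x$.

A *skip list* [12] gives every key a height $h(x)\ge1$ and stores the sorted lists $S_i=\{x:h(x)\ge i\}$, each with a head sentinel. The entry is the head of the top list. We call it *top-down* if queries use only the following pointers:

- *left* and *right* within a list;
- *down*, to the same key in the next list;
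- *deep*, to the same key in the bottom list.

These include the pointers that queries follow in [1]. Heights may be chosen in any way. For skip lists, a write means a change in the height of one key, including its insertion or deletion.

### 2.3 Learning-augmented Dictionaries

Predictions on keys are well understood. Lin, Luo and Woodruff [2] and Chen et al. [3] use them in treaps. Fu et al. [4] give a robust skip list with search cost $2H+O(1)$. Goyal, Sridhar and Zheng [5] show that thresholding the weights makes any biased dictionary robust, including biased skip lists [6]. Barba and Morin [7] bring the number of comparisons in a self-adjusting skip list close to the working-set bound. All of these guarantees are attached to keys.

For select under updates, Fredman and Saks [8] prove an $\Omega(\log n/\log\log n)$ cell-probe bound without predictions. Online multiselection [9] and lazy search trees [10] adapt the amount of sorting to the ranks queried so far. We know of no earlier upper or lower bound in terms of the entropy of a rank distribution under updates.

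## 3 Lower Bounds for Consistent Selection

Call a rank *hot* if it has positive predicted frequency. With $k$ hot ranks, a simple solution promotes the $k$ keys currently at those ranks after every update. This costs about $k$ changes per update. We ask what is possible with far fewer.

### 3.1 Skip Lists

In a robust skip list, few keys can be near the top, and a key is cheap only if it is close to one of them. Repeatedly deleting the minimum moves every hot rank onto a new key. The tall keys must therefore be replaced constantly.

**Theorem 3.1 (Appendix A.1).** *Let $2\le k\le\sqrt n$ and $\log n\le R\le n^{1/3}$. There is a prediction, uniform on $k$ ranks, with the following property. Every $R$-robust top-down skip list with update cost $U\le k/(100\log n)$ has predicted cost*
$$\Omega\!\left(\frac{\log n}{\log(2R/\log n)}\right)$$
*after some update sequence.*

For $R=O(\log n)$ and polylogarithmic $U$, the cost is $\Omega(\log n)$ although the entropy is $O(\log\log n)$. In fact the simple solution is optimal.

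**Corollary 3.2 (Appendix A.6).** *For $\log n\le U\le n^{1/3}$, the best consistency of an $O(\log n)$-robust top-down skip list with update cost $U$ is $\Theta(\log n/\log U)$.*

### 3.2 General Linked Structures

A general structure can bring many keys near the entry with a single write, by pointing to something it built earlier. It might even keep a prebuilt search tree for every possible shift of the hot ranks.

We defeat this by first moving the $k$ hot ranks by independent random offsets. Afterwards, no old node is close to many current answers. We then sweep the hot ranks over new keys. There are too few writes to keep up, so a typical query ends with a path of about $\log_b(k/U)$ old nodes. These final paths are barely shared, so about $\log_b k$ further steps are needed to reach the right one.

**Theorem 3.3 (Appendix A.2).** *Fix $b\ge2$, and let $1\le U\le k\le(n/2)^{1/3}$. There is a prediction, uniform on $k$ ranks, with the following property. Every linked structure of degree $b$ with update cost $U$ has predicted cost at least*
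$$2\log_b k-\log_b U-O(\log\log n)$$
*after some update sequence. No robustness is assumed.*

Separating old from recent writes is in the spirit of the chronogram method [8]. Counting the answers near a node is a standard tool for pointer machines [16].

**Corollary 3.4.** *For fixed $1\le c<2$, every $c$-consistent linked structure of degree 2 has update cost $U\ge n^{(2-c)/3-o(1)}$.*

*Proof.* Take $k=\lfloor(n/2)^{1/3}\rfloor$. If $U>k$, we are done. Otherwise Theorem 3.3 gives $c\log k+O(1)\ge2\log k-\log U-O(\log\log n)$. ∎

## 4 A Consistent and Robust Tree

### 4.1 The Structure

**High-level ideas.** Around each of $k$ hot ranks, we promote a window of about $k$ keys. The windows contain about $k^2$ keys in total, so these keys can have depth about $2\log k$. A hot rank needs $k$ updates to leave its window, so it suffices to move one window per update on average. A skip list would pay for every key in that window. A tree can promote the whole window with two splits and two joins.

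**Heights.** Fix an integer $d\ge4$ with $2/\log d\le\varepsilon$. As in [1, 6], a height has a deterministic part and a random part:
$$h(x)=\beta(x)+G_x,\qquad \Pr[G_x\ge i]=d^{-i}\quad(i=0,1,\dots).$$
The $G_x$ are independent and drawn at insertion. The *bonus* $\beta(x)\ge0$ is an integer that depends only on $\hat g$ and the updates.

The keys of maximum height form a *group*, stored as a perfectly balanced binary search tree. Each gap of the group is handled recursively, and its tree hangs from the corresponding empty child slot. Nodes store subtree sizes, so `select` follows a single path from the root.

Similar conversions from heights to trees appear in [13, 14, 15]. As in [15], we store heights as differences. Each group records its height relative to its parent group.

**Bonuses.** Let $1\le u\le n$ be a parameter that controls the update time, and let $J=\lceil\log_d n\rceil$. For each *layer* $m=0,\dots,J-1$, define
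$$k_m=\min\{d^m,\sqrt{u\,d^m}\},\qquad \sigma_m=\lceil d^m/k_m\rceil,\qquad A_m=\{t:\hat g_t\ge1/k_m\}.$$

Layer $m$ is *refreshed* at the start and immediately after every $\sigma_m$-th update. At a refresh, let $\kappa(r)$ be the key of rank $r$. Set $\kappa(r)=-\infty$ for $r\le0$, and $\kappa(r)=+\infty$ for $r$ beyond the current size. The layer stores the union of open intervals
$$P_m=\bigcup_{t\in A_m}\bigl(\kappa(t-\sigma_m),\,\kappa(t+\sigma_m)\bigr).$$
This set stays fixed until the next refresh. The bonus of a key is $\beta(x)=|\{m:x\in P_m\}|$.

### 4.2 Theoretical Analysis

Let $W=\sum_x d^{\beta(x)}$. For a key $x$, or a position $x$ between keys, let $s_i$ count the keys $y$ of height exactly $i$ such that no key of greater height lies strictly between $x$ and $y$. The first lemma holds for any $d\ge2$ and any bonuses independent of the $G_x$.

**Lemma 4.1 (Appendix A.3).** *For every $i\ge0$, $\mathbb E[s_i]\le\min\{2d-1,\;Wd^{-i}\}$. The expected number of nodes on the path to a key $x$ is at most*
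$$\Bigl(1+\frac2{\log d}\Bigr)\log\frac W{d^{\beta(x)}}+\log d+4.$$

The second lemma shows that the windows catch the hot ranks and have small total weight. Let $m(t)$ be the first layer with $t\in A_m$, or $J$ if there is none.

**Lemma 4.2 (Appendix A.4).** *Between updates, $W\le13d^J$, and the key of rank $t$ has bonus at least $J-m(t)$.*

**Theorem 4.3 (Appendix A.5).** *Fix $\varepsilon>0$ and let $1\le u\le n$. The tree uses $O(n)$ space and has expected amortized update time $O_\varepsilon(u\log n)$. For every existing rank $t$,*
$$\mathbb E[\mathrm{Select}(t)]\le(1+\varepsilon)\min\Bigl\{\log n,\ \max\Bigl\{\log\frac1{\hat g_t},\ 2\log\frac1{\hat g_t}-\log u\Bigr\}\Bigr\}+O_\varepsilon(1).$$

Taking $u=1$ and halving $\varepsilon$ gives consistency $2+\varepsilon$, robustness $(1+\varepsilon)\log n+O(1)$, and update time $O(\log n)$. On $k\ge u$ equally likely ranks, the cost is at most $(1+\varepsilon)(2\log k-\log u)+O(1)$. This matches Theorem 3.3 for $b=2$, up to the factor $1+\varepsilon$ and an additive $O(\log\log n)$.

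### 4.3 Discussion and Extensions

**Keys versus ranks.** For predicted key frequencies $\hat f_x$, use the bonus $\max\{0,\lceil\log_d(n\hat f_x)\rceil\}$. Then $W\le(d+1)n$, and Lemma 4.1 gives search cost $(1+\varepsilon)H(\hat f)+O(1)$. So the factor 2 is caused by the movement of ranks. Keeping our tree alongside RobustSL retains all the guarantees of [1] and adds consistent select, with $O(\log n)$ update time for capacity $n$.

**Scope of the lower bounds.** Theorem 3.1 concerns one skip list whose queries never move upward and whose height changes are all charged. Structures with upward pointers, several lists, or prebuilt towers fall only under Theorem 3.3. Neither theorem covers random access to arrays.

## 5 Conclusion

The $O(\log n)$ bound for select in RobustSL is the best possible for robust top-down skip lists with polylogarithmic update cost, even on some correct predictions of very low entropy. Trees achieve $(2+\varepsilon)H+O(1)$, and no structure with two pointers per node beats the factor 2 without polynomial update time.

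Two questions remain open. One is the exact trade-off for more than $n^{1/3}$ hot ranks. The other is whether $2H+O(1)$ is attainable with logarithmic updates.

## A Proofs of Theoretical Results

Throughout, $\ell=\log n$.

### A.1 Proof of Theorem 3.1

Let $\lambda=\log(2R/\ell)\ge1$ and $a=\lfloor\ell/(40\lambda)\rfloor$. We may assume $a\ge1$, since every query follows at least one pointer. We show that the predicted cost reaches $a/2$.

**The instance.** Let $\Delta=\lfloor n/(k+1)\rfloor$, so that $k\Delta\ge n/2$ and $\Delta>a$. The hot ranks are $\Delta,2\Delta,\dots,k\Delta$.

Insert the keys of $[n]$, and then run $P=\lceil n/\Delta\rceil$ phases. A phase deletes $1,\dots,\Delta$ in order and then reinserts them. At time $\tau\in\{0,\dots,\Delta-1\}$ of a phase, the dictionary is $\{\tau+1,\dots,n\}$ and rank $j\Delta$ holds the key $j\Delta+\tau$. Hence the $k\Delta$ pairs $(j,\tau)$ of a phase have distinct answers.

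Choose the phase, $j$ and $\tau$ uniformly at random. Let $X$ be the set of keys whose height changes during that phase. There are at most $3\Delta P$ updates in total, so
$$\mathbb E|X|\le3U\Delta\le3Un/k.$$

Call the top $a$ lists *upper*, or all the lists if there are fewer than $a$. Let $\Lambda$ be the lowest upper list. The *shadow* of a set $S$ is
$$\mathrm{sh}(S)=\{x\in[n]:|x-y|\le a\text{ for some }y\in S\}.$$

**Step 1: cheap answers lie in $\mathrm{sh}(\Lambda)$.** Consider a walk of fewer than $a$ pointers that ends at an answer. If it stays in the upper lists, it ends at a key of $\Lambda$. Otherwise it leaves them by a deep pointer and then takes fewer than $a$ steps in the bottom list, whose keys are consecutive integers. That deep pointer does not start at a head, because the answer has rank greater than $a$. So it starts at a key of $\Lambda$.

**Step 2: few keys of $\Lambda$ can be reached quickly.** This is a binomial counting argument as in [17]. Put $\rho=256R+a+1$, and consider a walk of at most $\rho$ pointers that ends at a key $y\in\Lambda$.

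Let $z$ be the key or head at the last node that the walk visits in an upper list. It is determined by the walk's net horizontal displacements in the upper lists, with displacement zero for a skipped list. These form an integer vector of length at most $a$ whose absolute values sum to at most $\rho$. The number of such vectors is at most
$$2^a\binom{\rho+a}{a}\le\Bigl(\frac{1500R}{a}\Bigr)^a\le\sqrt n.$$
For the last inequality, the middle expression increases with $a$ in this range. At $a=\ell/(40\lambda)$ its logarithm is
$$\frac{\ell}{40\lambda}\bigl(\log30000+\lambda+\log\lambda\bigr)\le\frac{17\ell}{40}.$$

After $z$, the walk uses only lists that contain $\Lambda$, so each step passes at most one key of $\Lambda$. Thus $y$ is within $\rho$ positions of $z$ in $\Lambda$. In total, at most $(2\rho+1)\sqrt n=O(n^{5/6})$ keys of $\Lambda$ have distance at most $\rho$.

**Step 3: $\mathrm{sh}(\Lambda)$ is usually small.** At most $a$ elements of $\mathrm{sh}(\Lambda)$ are currently deleted. Suppose a present key $x\in\mathrm{sh}(\Lambda)$ has $\mathrm{dist}(x)\le256R$. One deep pointer and at most $a$ further steps lead from $x$ to a key of $\Lambda$. That key has distance at most $\rho$. By Step 2, there are only $O(a\,n^{5/6})$ such keys $x$. Therefore
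$$|\mathrm{sh}(\Lambda)|\le n/32+|\{x\text{ present}:\mathrm{dist}(x)>256R\}|.$$
By robustness and Markov's inequality, the last term has expectation at most $n/256$.

Call a list *thin* if its shadow has size at most $n/16$. By Markov's inequality again, $\Lambda$ is thin with probability at least $7/8$.

**Step 4: thin lists cover few answers.** Let $i^*$ be the lowest level that is thin at some time of the phase, and let $S^*$ be its content at that time. If there is no such level, put $S^*=\emptyset$.

Any list $S_i$ that is thin at any time of the phase has $i\ge i^*$. At that time, $S_i\subseteq S_{i^*}\subseteq S^*\cup X$. So the shadows of all thin lists of the phase together contain at most $n/16+3a|X|$ keys.

The phase has at least $n/2$ distinct answers. By Steps 1 and 3, the random answer $x$ therefore satisfies
$$\Pr[\mathrm{dist}(x)<a]\le\frac18+\frac{n/16+3a\,\mathbb E|X|}{n/2}\le\frac14+\frac{18aU}{k}<\frac12.$$
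Hence $\mathbb E[\mathrm{dist}(x)]\ge a/2$. Some fixed phase and time attain this bound. ∎

### A.2 Proof of Theorem 3.3

Set
$$p=\lfloor\log_b(k/\ell^2)\rfloor,\qquad q=\lfloor\log_b(k/(U\ell))\rfloor.$$
We repeatedly use that at most $2b^r$ nodes lie within distance $r$ of any node.

If $p<0$, then $\log k=O(\log\ell)$ and the claim is trivial. Suppose $p\ge0$ and $q<0$. Then $U>k/\ell$, so it suffices to prove the bound $p-1$. This holds because at most a $2/\ell^2$ fraction of any $k$ keys lie within distance $p$ of the entry. From now on, assume $p,q\ge0$.

**The instance.** Divide the first $k(k^2+k)\le n$ keys of $[n]$ into $k$ *segments* of $k^2+k$ consecutive keys. The hot ranks are $t_j=(j-1)k^2+1$ for $j\in[k]$.

Insert the keys of $[n]$, and then run $P=\lceil n/k^2\rceil$ phases. Each phase has three parts.

1. Draw independent uniform $r_1,\dots,r_k\in\{0,\dots,k-1\}$. Delete the $r_j$ smallest and the $k-r_j$ largest keys of segment $j$.
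2. Delete the minimum $k^2$ times. Time $\tau\in\{0,\dots,k^2-1\}$ is the moment after $\tau$ of these deletions.
3. Reinsert all the deleted keys.

After the first part, every segment has $k^2$ keys. So at time $\tau$, rank $t_j$ holds the key $x_{j,\tau}$ in position $r_j+\tau+1$ of the original segment $j$. This has two consequences.

- **(a)** The $k^3$ keys $x_{j,\tau}$ of a phase are distinct.
- **(b)** For fixed $\tau$, the keys $x_{1,\tau},\dots,x_{k,\tau}$ are independent and uniform on disjoint sets of size $k$. They are also independent of the state at the start of the phase.

Choose the phase, $j$ and $\tau$ uniformly at random. Let $G_0$ be the graph at the start of that phase and $N$ its number of nodes. Let $C$ be the number of writes during the phase. There are at most $5k^2P\le10n$ updates in total, so
$$\mathbb E[C]\le5Uk^2,\qquad \mathbb E[N]\le1+10Un\le11n^2.$$

For a node $y$ of $G_0$, let $\Gamma_r(y)$ be the set of keys held within distance $r$ of $y$ in $G_0$. At time $\tau$, call a node *new* if it is the entry or has been written since the phase began. Every other node is *old*, and has the same key and pointers as in $G_0$.

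Suppose $\mathrm{dist}(x_{j,\tau})\le p+q$, and fix a shortest path. There are two cases.

**Case 1: one of the last $q+1$ nodes is new.** This includes every path with at most $q$ edges. Let $v$ be the last new node on the path. Either $v$ holds $x_{j,\tau}$, or $v$ points to an old node $z$ with $x_{j,\tau}\in\Gamma_{q-1}(z)$.

Each write creates one version of one node. Counting the initial entry, there are at most $C+1$ versions of new nodes in the phase. Each accounts for at most $1+b\cdot2b^{q-1}\le3b^q$ keys. By (a), Case 1 has probability at most
$$\frac{3b^q(\mathbb E[C]+1)}{k^3}\le\frac{18Ub^q}{k}\le\frac{18}{\ell}.$$

**Case 2: the last $q+1$ nodes are all old.** Let $y$ be the first of them. Then $x_{j,\tau}\in\Gamma_q(y)$, and $y$ is within distance $p$ of the entry at time $\tau$.

Condition on the phase, on $G_0$ and on $\tau$, and fix any node $y$ of $G_0$. By (b), the number of current answers in $\Gamma_q(y)$ is a sum of independent indicators. Its mean $\mu$ satisfies
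$$\mu\le|\Gamma_q(y)|/k\le2b^q/k\le1.$$
For $s=\lceil4\ell\rceil$, this number is at least $s$ with probability at most $\mu^s/s!\le2/n^4$.

Take a union bound over the nodes of $G_0$ and average over $G_0$. Except with probability $22/n^2$, every set $\Gamma_q(y)$ contains fewer than $s$ current answers. In that event, at most $2b^ps$ of the $k$ indices $j$ fall under Case 2, whichever nodes the updates have placed near the entry. So Case 2 has probability at most
$$\frac{22}{n^2}+\frac{2b^ps}{k}=O(1/\ell).$$

Together the two cases give $\Pr[\mathrm{dist}(x_{j,\tau})\le p+q]=O(1/\ell)$. Since $p+q\le\ell$,
$$\mathbb E[\mathrm{dist}(x_{j,\tau})]\ge p+q-O(1)=2\log_bk-\log_bU-O(\log\ell).$$
By averaging, we can fix the offsets, the phase and the time so that this bound still holds. ∎

### A.3 Proof of Lemma 4.1

Every key $y$ satisfies $\Pr[h(y)=i]\le(d-1)\Pr[h(y)>i]$. Indeed, equality holds if $\beta(y)\le i$, and otherwise the left side is zero.

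Scan the keys on one side of $x$, moving outward. By independence, the expected number of keys of height $i$ before the first taller key is at most
$$(d-1)\sum_y\Pr[y\text{ is the first key of height}>i]\le d-1.$$
Counting both sides and $x$ itself gives $\mathbb E[s_i]\le2d-1$. Also,
$$\mathbb E[s_i]\le\sum_y\Pr[h(y)\ge i]\le Wd^{-i}.$$

The path to $x$ meets only groups of heights $i\ge h(x)\ge\beta(x)$. The group of height $i$ has $s_i$ keys and contributes at most $\lceil\log(s_i+1)\rceil$ nodes.

By Jensen's inequality, each height contributes at most $\log d+2$ nodes in expectation. There are at most $\log_d(W/d^{\beta(x)})+1$ heights with $\beta(x)\le i<\log_dW$. For the remaining heights we use $\lceil\log(s_i+1)\rceil\le s_i$, so their total contribution is at most $\sum_{i\ge\log_dW}Wd^{-i}\le2$. Adding the two parts gives the bound. ∎

### A.4 Proof of Lemma 4.2

Since $d\ge4$, we have $k_{m+1}\ge2k_m$. Therefore
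$$\sum_m\frac{|A_m|}{k_m}=\sum_t\ \sum_{m:\,1/k_m\le\hat g_t}\frac1{k_m}\le\sum_t2\hat g_t=2.\tag{1}$$

**Bonus.** Fix $t\in A_m$. At most $\sigma_m-1$ updates have occurred since the last refresh of layer $m$.

- If $\kappa(t-\sigma_m)=+\infty$, then rank $t$ does not exist yet.
- If $\kappa(t-\sigma_m)$ is finite, then at most $(t-\sigma_m)+(\sigma_m-1)<t$ current keys are less than or equal to it.
- If $\kappa(t+\sigma_m)$ is finite, then at least $(t+\sigma_m-1)-(\sigma_m-1)=t$ current keys are less than it.

So the key of rank $t$, if it exists, lies in $P_m$. The sets $A_m$ increase with $m$. Hence this key lies in $P_{m(t)},\dots,P_{J-1}$, and its bonus is at least $J-m(t)$.

**Weight.** At a refresh, $P_m$ contains at most $(2\sigma_m-1)|A_m|$ keys. It gains fewer than $\sigma_m$ keys before the next refresh, and it is empty if $A_m$ is empty. So it contains at most $3\sigma_m|A_m|\le6d^m|A_m|/k_m$ keys.

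A key whose first layer is $m$ has bonus at most $J-m$. By (1),
$$W\le n+\sum_m\frac{6d^m|A_m|}{k_m}\,d^{J-m}\le n+12d^J\le13d^J.\qquad∎$$

### A.5 Proof of Theorem 4.3

**Queries.** We have $t\in A_m$ exactly when $d^m\ge\max\{1/\hat g_t,\ 1/(u\hat g_t^2)\}$. Hence
$$d^{m(t)}\le d\cdot\min\bigl\{n,\ \max\{1/\hat g_t,\ 1/(u\hat g_t^2)\}\bigr\}.$$
By Lemma 4.2, the key $x$ of rank $t$ satisfies $W/d^{\beta(x)}\le13d^{m(t)}$. Lemma 4.1 now gives the stated bound.

**Primitives.** To *split* the tree at a position, cut each group on the search path into its left and right parts. Discard empty parts and rebuild the others. To *join* two trees, merge their facing spines of groups in order of decreasing height, fusing groups of equal height.

Subtrees hanging off these groups are only reattached, with their stored height differences adjusted. So each operation takes time proportional to the total size of the groups involved. For each tree involved, this is a sum $\sum_is_i$ at one position.

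The key sets, positions and bonuses in these operations do not depend on the $G_x$. Bonuses always lie in $[0,J]$, so $W\le nd^J\le dn^2$ even in intermediate states. By Lemma 4.1, each split or join takes expected time $O_\varepsilon(\log n)$.

Adding $\pm1$ to every height in a tree changes only the number stored at its root group. Adding $\pm1$ on an interval therefore takes two splits and two joins.

**Updates.** Store each $P_m$ as at most $|A_m|$ disjoint intervals. Keep all their endpoints in one auxiliary balanced tree, with value $+1$ at left endpoints and $-1$ at right endpoints. A prefix sum then gives the bonus of a new key in $O(\log n)$ time. Inserting or deleting the key takes $O(1)$ splits and joins.

A refresh of layer $m$ performs the following steps.

1. Subtract 1 on the old intervals.
2. Select the new endpoints and merge overlapping intervals.
3. Add 1 on the new intervals, and update the auxiliary tree.

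This takes expected time $O_\varepsilon(|A_m|\log n)$. Since $k_m^2\le ud^m$, we have $1/\sigma_m\le k_m/d^m\le u/k_m$. By (1), the amortized refresh time per update is
$$\sum_m\frac{|A_m|}{\sigma_m}\cdot O_\varepsilon(\log n)=O_\varepsilon(u\log n).$$

Checking the $J$ refresh counters takes $O(\log n)$ time per update. Preprocessing takes $O(n\log n)$ time, which the first $n$ updates absorb. Finally, $\sum_m|A_m|\le\sum_mk_m\le2n$, so the space is $O(n)$. ∎

### A.6 Proof of Corollary 3.2

**Lower bound.** Apply Theorem 3.1 with $k=\lceil100U\ell\rceil\le\sqrt n$ and $R=O(\ell)$. The predicted cost is $\Omega(\ell)$, while the entropy is $\log k=O(\log U)$.

**Upper bound.** Let $k=\lfloor U/3\rfloor$ and $d=2$. If $\hat g_t\ge1/k$, give the key of rank $t$ the bonus $\max\{0,\lceil\log(n\hat g_t)\rceil\}$. Give every other key bonus 0. Store the keys in a skip list with heights $1+\beta(x)+G_x$ and the skip counts of [1]. Each update changes at most $2k+1\le U$ heights, and $W\le3n$.

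The walk to $x$ makes at most $s_i$ right moves and one down move in list $S_{i+1}$, for $i\ge\beta(x)$. That list is nonempty with probability at most $\min\{1,W2^{-i}\}$. By Lemma 4.1, the expected cost is $O(1+\log(W/2^{\beta(x)}))$.

This is always $O(\log n)$, and it is $O(1+\log(1/\hat g_t))$ when $\hat g_t\ge1/k$. Every other rank has $\log(1/\hat g_t)>\log k$. The consistency is therefore $O(\log n/\log k)=O(\log n/\log U)$. ∎
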